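\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{tcolorbox}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\gcr}{\mathrm{gcr}}
\newcommand{\rcr}{\mathrm{rcr}}
\newcommand{\mlt}{\mathrm{mlt}}
\newcommand{\wmlt}{\mathrm{wmlt}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bG}{\overline{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\pr}{pr}
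\DeclareMathOperator{\Sym}{Sym}

\title{A transversal approach to maximum likelihood thresholds\\ for vertex-colored Gaussian graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a vertex-colored Gaussian graphical model, variables of the same color have equal partial variances. We ask whether the number of observations needed for the maximum likelihood estimator to exist in such a model can be read off from uncolored graphs, and we show that it can. The weak maximum likelihood threshold is the smallest weak threshold of an uncolored subgraph induced on a transversal of the color classes. The generic completion rank obeys a similar rule, and the maximum likelihood threshold (MLT) is governed by a Hall-type condition. This leads to a randomized polynomial-time algorithm that returns the exact MLT of every vertex-colored graph that is planar, is chordal, or has MLT at most three. We also compute the MLT for all vertex colorings of cycles, complete graphs and complete bipartite graphs, and disprove a conjecture of Homs, Kuznetsova and Stolz on odd cycles. Finally, we describe the homotopy type of the set of samples for which the estimator exists. For one color and one observation, taken up to signs, it is that of the independence complex of the graph.
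\end{abstract}

\section{Introduction}

A Gaussian graphical model prescribes zeros in the concentration matrix at the non-edges of a graph. Its maximum likelihood estimator (MLE) can exist with far fewer observations than variables. The least sample size for which it exists almost surely is the maximum likelihood threshold (MLT), and the least for which it exists with positive probability is the weak MLT. The generic completion rank is an algebraic upper bound for both \cite{Uhler,GS}.

The colored models of H{\o}jsgaard and Lauritzen \cite{HL} add equalities between entries of the concentration matrix. We study \emph{vertex-colored} models, in which only diagonal entries are equated. They range from the uncolored model to the model with a single partial variance shared by all variables.

For uncolored graphs, the MLT is known in the chordal \cite{Buhl} and complete bipartite \cite{BS} cases. It equals the generic completion rank if the former is at most $3$ or the latter is at most $4$ \cite[Theorem 1.19]{BDGNST}. It is also known for generic linear concentration models \cite{BGT}; see \cite{Bernstein} for a survey. Colored graphs have mostly been treated one at a time. Uhler \cite{Uhler} studied colored $4$-cycles, and Homs, Kuznetsova and Stolz \cite{HKS} completed her table and tabulated the colored $3$-cycles. For equally colored vertices they proved that the weak MLT is always $1$, and that even cycles have MLT $1$ but generic completion rank $2$. Thus a vertex coloring already breaks the theorem of \cite{BDGNST} at one observation. They conjectured that odd cycles with equally colored vertices have MLT $1$ as well.

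These examples suggest a question that, to our knowledge, has not been considered: can the thresholds of a vertex-colored graph be read off from uncolored graphs? We answer it as follows.

\begin{itemize}
\item We characterize all three thresholds of an arbitrary vertex-colored graph $G$ through the underlying uncolored graph $\bG$ (Theorems \ref{th:gcr}, \ref{th:mlt} and \ref{th:wmlt}). For instance,
\[\wmlt(G)=\min_T\ \wmlt(\bG[T]),\]
where $T$ ranges over the sets with one vertex of each color.
\item We introduce the \emph{reduced completion rank} $\rcr(G)$, which is computable in randomized polynomial time and lies between $\mlt(G)$ and $\gcr(G)$. We prove that $\mlt(G)=\rcr(G)$ if $\mlt(G)\le3$, if $\rcr(G)\le4$, or if $\bG$ is planar or chordal (Theorem \ref{th:exact}). The constants $3$ and $4$ are optimal.
\item We give formulas for the MLT of every vertex coloring of a cycle, a complete graph or a complete bipartite graph. The last extends the formula of \cite{BS}. The first shows that \cite[Conjecture 3.27]{HKS} fails for every odd length.
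\item We show that the set of samples for which the MLE exists deforms into a union of the corresponding sets for uncolored subgraphs (Theorem \ref{th:homotopy}). This connects MLE existence to independence complexes and independent transversals.
\end{itemize}

The proofs share one idea. An uncolored model is invariant under rescaling of the variables, while a vertex coloring is not. Rescaling a sample therefore amounts to moving the color constraints while everything else stays fixed.

\section{Geometry of MLE existence for vertex-colored graphs}

This section fixes notation and describes the effect of rescaling on MLE existence.

\subsection{Vertex-colored graphs and their stresses}

\begin{definition}
A \emph{vertex-colored graph} $G$ is a simple graph $\bG=(V,E)$ on $V=[m]$ together with a partition of $V$ into nonempty \emph{color classes} $V_1,\dots,V_k$. The space $\cL_G\subset\Sym(m)$ consists of the real symmetric matrices $K$ whose diagonal is constant on each class and which satisfy $K_{ij}=0$ for distinct non-adjacent $i,j$. Its dimension is $d=k+|E|$.
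\end{definition}

The model consists of the centered Gaussian distributions with concentration matrix in $\cL_G$. In the terminology of \cite{HKS}, all edges are colored differently. An uncolored graph, such as $\bG$, is the case of singleton classes. We write $c(i)$ for the color of $i$ and $V_J=\bigcup_{c\in J}V_c$ for $J\subset[k]$. A \emph{transversal} is a set containing exactly one vertex of each color.

A sample of $n\ge1$ observations is a matrix $X\in\R^{m\times n}$. Its rows are $x_1^t,\dots,x_m^t$, and $X_W$ is the submatrix of rows in $W\subset V$.

\begin{definition}
A \emph{stress} of $G$ at $X$ is a matrix $K\in\cL_G$ with $KX=0$. We denote the space of stresses by $\Omega_G(X)$ and the cone of positive semidefinite (PSD) stresses by $\Omega_G^+(X)$. The \emph{existence region} $\cE_n(G)$ is the set of $X\in\R^{m\times n}$ for which the MLE exists.
\end{definition}

We take the following facts from \cite[Lemma 2.10, Theorem 3.4]{HKS}, which build on \cite{BS}. The last three may serve as definitions.

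\begin{tcolorbox}[title=Thresholds in terms of stresses]
\begin{itemize}
\item $X\in\cE_n(G)\iff\Omega_G^+(X)=\{0\}$.
\item $\wmlt(G)\le n\iff\Omega_G^+(X)=\{0\}$ for some $X\in\R^{m\times n}$.
\item $\mlt(G)\le n\iff\Omega_G^+(X)=\{0\}$ for almost every $X\in\R^{m\times n}$.
\item $\gcr(G)\le n\iff\Omega_G(X)=\{0\}$ for some, hence almost every, $X\in\R^{m\times n}$.
\end{itemize}
\end{tcolorbox}

For a subgraph $H$ with vertex set $W$ we abbreviate $\Omega_H(X_W)$ to $\Omega_H(X)$, and pad its elements with zeros when convenient. We often use that a zero diagonal entry of a PSD matrix forces its row and column to vanish.

\begin{remark}\label{rem:generic}
We call $X$ \emph{generic} if its entries are algebraically independent over $\mathbb Q$. A semialgebraic set defined over $\mathbb Q$ contains a neighborhood of each of its generic points. For such a set it is therefore equivalent to have positive measure, to have nonempty interior, and to contain a generic point. By quantifier elimination, this applies to all conditions on stresses considered below. A matrix with entries in $\mathbb Q[X]$ has the same rank at all generic $X$.
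\end{remark}

\subsection{Rescaling the variables}

For $\lambda\in\R^k$ and $s\in\R^m$, put $\lambda*s=(\lambda_{c(i)}s_i)_i$ and $\Lambda_s=\{\lambda*s:\lambda\in\R^k\}$. We use the same notation for $\lambda\in\R^J$ and $s\in\R^{V_J}$. The first part of the next lemma is the projective invariance of stresses, see \cite[Lemma 3.5]{BDGNST}.

\begin{lemma}\label{lem:scale}
Let $D$ be an invertible diagonal matrix with $D^2=\Diag(s)$, and let $Q\in\mathrm{GL}_n(\R)$. The map $K\mapsto DKD$ preserves rank, zero pattern and positive semidefiniteness, and gives bijections
\begin{enumerate}
\item from $\Omega_{\bG}(DXQ)$ to $\Omega_{\bG}(X)$;
\item from $\Omega_G(DX)$ to $\{K\in\Omega_{\bG}(X):\diag K\in\Lambda_s\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $KDXQ=0$ if and only if $(DKD)X=0$, and $(DKD)_{ii}=s_iK_{ii}$.
\end{proof}

\section{Algebraic approaches to ML thresholds}

By Lemma \ref{lem:scale}, we must understand how the diagonals of uncolored stresses meet the moving subspace $\Lambda_s$.

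\subsection{The generic completion rank}

Here it suffices to let $\Lambda_s$ degenerate to a coordinate subspace. This is the linear algebra underlying Rado's theorem on independent transversals \cite{Rado,Lovasz}.

\begin{theorem}\label{th:gcr}
Let $G$ be a vertex-colored graph. Then $\gcr(G)\le n$ if and only if there is a transversal $T$ such that, at generic $X\in\R^{m\times n}$, no nonzero stress of $\bG$ has a diagonal that vanishes outside $T$.
\end{theorem}

\begin{proof}
Let $\Psi(s,X)$ be the $mn\times d$ matrix of the linear map
\[(\lambda,A)\longmapsto(\Diag(\lambda*s)+A)X,\]
where $\lambda\in\R^k$ and $A\in\cL_{\bG}$ has zero diagonal. For positive $s$, its kernel is isomorphic to $\Omega_G(DX)$ by Lemma \ref{lem:scale}. Hence $\gcr(G)\le n$ if and only if some $d\times d$ minor of $\Psi$ is a nonzero polynomial in $(s,X)$. The variables $(s_i)_{i\in V_c}$ occur only in the column of $\lambda_c$, which is linear in them. Each minor is thus multilinear in these $k$ groups of variables. It is nonzero if and only if it remains nonzero after substituting for $s$ the indicator vector $\mathbf 1_T$ of some transversal. Finally, the kernel of $\Psi(\mathbf 1_T,X)$ is the space of stresses of $\bG$ whose diagonal vanishes outside $T$.
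\end{proof}

\subsection{A Hall-type criterion for the MLT}

For a set $I$ of colors, the coloring imposes $|V_I|-|I|$ equations on the diagonal entries in $V_I$. We compare this number with the freedom that stresses have on $V_I$. Let $\pr_I$ denote the coordinate projection onto $\R^{V_I}$.

\begin{definition}
Let $\emptyset\ne J\subset[k]$. A linear subspace $\Delta\subset\R^{V_J}$ is \emph{ample} if
\[\dim\pr_I\Delta>|V_I|-|I|\qquad\text{for every nonempty }I\subset J.\]
\end{definition}

The following lemma is closely related to Lov\'asz's results on generic points in flats \cite{Lovasz}. We give a direct proof.

\begin{lemma}\label{lem:ample}
Let $\Delta\subset\R^{V_J}$ be a subspace, and define $\Phi:(\R\setminus\{0\})^J\times\Delta\to\R^{V_J}$ by $\Phi(\lambda,\delta)=\lambda*\delta$.
\begin{enumerate}
\item If the image of $\Phi$ has positive measure, then $\Delta$ is ample.
\item If $\Delta$ is ample and $O\subset\Delta$ is nonempty and relatively open, then $\Phi(\R_{>0}^J\times O)$ has nonempty interior.
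\end{enumerate}
\end{lemma}

\begin{proof}
The differential of $\Phi$ at $(\lambda,\delta)$ has image $\lambda*(\Delta+\Lambda_\delta)$, so it is surjective if and only if
\begin{equation}\label{eq:submersion}
\Delta+\Lambda_\delta=\R^{V_J}.
\end{equation}
If the image of $\Phi$ has positive measure, then by Sard's theorem \eqref{eq:submersion} holds for some $\delta\in\Delta$. Being a rank condition, it then holds on a dense open subset of $\Delta$.

(1) The image of $\Phi$ contains a vector without zero entries, and hence so does $\Delta$. We may thus choose $\delta\in\Delta$ without zero entries satisfying \eqref{eq:submersion}. The spaces $\pr_I\Delta$ and $\pr_I\Lambda_\delta$ span $\R^{V_I}$, the second has dimension $|I|$, and both contain $\pr_I\delta\ne0$. Therefore $\dim\pr_I\Delta\ge|V_I|-|I|+1$.

(2) It suffices to show that the image of $\Phi$ has positive measure, because then \eqref{eq:submersion} holds at a point of $O$. Let $N(s)=\{\lambda\in\R^J:\lambda*s\in\Delta\}$. This is the kernel of a matrix depending linearly on $s$. So there is a nonempty open set $U\subset\R^{V_J}$ on which both $\dim N(s)$ and
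\[I=\{c\in J:\lambda_c=0\text{ for all }\lambda\in N(s)\}\]
are constant. Fix $s\in U$. For $c\in I$, the functional $\lambda\mapsto\lambda_c$ vanishes on $N(s)$, so there is $r^c\in\Delta^\perp$ with
\[\langle r^c,\lambda*s\rangle=\lambda_c\qquad\text{for all }\lambda\in\R^J.\]
These vectors are linearly independent. We claim that they are supported on $V_I$.

Choose $\lambda(s')\in N(s')$ depending smoothly on $s'$ near $s$, with $\lambda_b(s)\ne0$ for all $b\in J\setminus I$. Let $i\in V_b$ for such a color $b$. Differentiating $\lambda(s')*s'\in\Delta$ with respect to $s'_i$ at $s$ gives
\[\mu*s+\lambda_b(s)e_i\in\Delta,\]
where $\mu=\partial\lambda/\partial s'_i$ vanishes on $I$. Pairing with $r^c$ yields $r^c_i=0$, as claimed.

It follows that $\dim\pr_I\Delta\le|V_I|-|I|$. Since $\Delta$ is ample, $I$ is empty. For every $s\in U$, the space $N(s)$ then contains a vector without zero entries, so $s$ is in the image of $\Phi$.
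\end{proof}

We apply the lemma to the following space, which depends only on the uncolored graph $\bG[V_J]$:
\[\Delta_J^+(X)=\operatorname{span}\{\diag K:K\in\Omega^+_{\bG[V_J]}(X)\}\subset\R^{V_J}.\]

\begin{theorem}\label{th:mlt}
Let $G$ be a vertex-colored graph. Then $\mlt(G)>n$ if and only if $\Delta_J^+(X)$ is ample for some nonempty $J\subset[k]$ and some generic $X\in\R^{m\times n}$.
\end{theorem}

\begin{proof}
Let $D$ range over positive diagonal matrices, and let $s$ be the restriction of $\diag D^2$ to $V_J$. Multiplication by a fixed $D$ preserves null sets. By Fubini's theorem, a measurable set $\mathcal N\subset\R^{m\times n}$ therefore has positive measure if and only if $\{D:DX\in\mathcal N\}$ has positive measure for all $X$ in some set of positive measure.

Suppose that $\mlt(G)>n$. For $J\neq\emptyset$, let $\mathcal N_J$ be the set of samples at which $G$ has a PSD stress whose diagonal has support $V_J$. One of these sets has positive measure. Choose a generic $X$ such that $\{D:DX\in\mathcal N_J\}$ has positive measure. For each such $D$, Lemma \ref{lem:scale} gives $\lambda\in\R^J_{>0}$ with $\lambda*s\in\Delta_J^+(X)$. By Lemma \ref{lem:ample}(1), $\Delta_J^+(X)$ is ample.

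Conversely, suppose that $\Delta_J^+(X)$ is ample at a generic $X$, and hence on an open set. Fix any $X$ in this set. The convex cone $\diag\Omega^+_{\bG[V_J]}(X)$ contains a nonempty relatively open subset of its span. By Lemma \ref{lem:ample}(2), there is a nonempty open set of vectors $s$ such that $\Lambda_s$ contains the diagonal of a nonzero matrix in $\Omega^+_{\bG[V_J]}(X)$. This open set lies in the nonnegative orthant, so its elements are positive. By Lemma \ref{lem:scale}, $DX\notin\cE_n(G)$ for all corresponding $D$. Hence the complement of $\cE_n(G)$ has positive measure.
\end{proof}

For one observation the criterion is purely combinatorial. An isolated vertex counts as a bipartite component.

\begin{corollary}\label{cor:one}
We have $\mlt(G)>1$ if and only if there is a nonempty $J\subset[k]$ such that, for every $j\ge1$, any $j$ bipartite components of $\bG[V_J]$ together use at least $j+1$ colors. In particular:
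\begin{enumerate}
\item if $k=1$, then $\mlt(G)=1$ if and only if $\bG$ has a bipartite component;
\item if $\bG$ is connected, then $\mlt(G)=1$ if and only if $\bG$ is bipartite and $k=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $x\in\R^m$ be generic, and put $z_{ij}=e_i/x_i-e_j/x_j$ for each edge $ij$ of $\bG[V_J]$. The matrices $z_{ij}z_{ij}^t$ are PSD stresses. They span all stresses, because a stress is determined by its off-diagonal entries. Thus $r\perp\Delta_J^+(x)$ if and only if $r_i/x_i^2+r_j/x_j^2=0$ on every edge. The solution space has a basis with one vector for each bipartite component, whose support is that component. Hence $|V_I|-\dim\pr_I\Delta_J^+(x)$ is the number of bipartite components contained in $V_I$. Ampleness says that this number is less than $|I|$ for all nonempty $I\subset J$, which is the stated condition. For (1) and (2), take $J=[k]$.
\end{proof}

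\subsection{The reduced completion rank}

Theorem \ref{th:mlt} involves a search over samples, since semidefiniteness is not a generic property. We now introduce a relaxation that requires only linear algebra. It iterates the observation, used for $K_{5,5}$ in \cite{BS,BDGNST}, that stresses with zero diagonal do not obstruct the MLE. In semidefinite programming, such a procedure is called partial facial reduction \cite{PP}.

\begin{definition}
A set $J\subset[k]$ is \emph{$n$-stressed} if, at generic $X\in\R^{m\times n}$, the colored graph $G[V_J]$ has a stress with no zero diagonal entry on $V_J$. The \emph{reduced completion rank} $\rcr(G)$ is the least $n\geq 1$ for which no nonempty set is $n$-stressed.
\end{definition}

An $(n+1)$-stressed set is $n$-stressed. A nonzero PSD stress at a generic sample gives a nonempty stressed set, and such a set gives a nonzero stress. Therefore
\[\mlt(G)\le\rcr(G)\le\gcr(G).\]

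\begin{algorithm}[H]
\caption{Largest $n$-stressed set of colors}\label{alg:peel}
\KwData{$G$ -- vertex-colored graph; $n$ -- number of observations.}
\KwResult{a set of colors that, with high probability, is empty if and only if $\rcr(G)\le n$.}
\Begin{
Draw $X\in\{1,\dots,M\}^{m\times n}$ uniformly, where $M=100\,mk(k+1)d$\;
$J\longleftarrow[k]$\;
\While{some $c\in J$ has zero diagonal entries in every $K\in\Omega_{G[V_J]}(X)$}{
Remove the smallest such $c$ from $J$\;}
\KwRet{$J$}
}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Running Algorithm \ref{alg:peel} for $n=1,\dots,m$ takes polynomial time and determines $\rcr(G)$ with probability at least $0.99$.
\end{proposition}

\begin{proof}
Consider first a run at generic $X$. Its output is $n$-stressed. No color of an $n$-stressed set $J_0$ is ever removed, because stresses of $G[V_{J_0}]$ are stresses of $G[V_J]$ while $J_0\subset J$. So the output is the largest $n$-stressed set.

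This run is determined by the ranks of at most $k(k+1)$ matrices, each with at most $d$ columns and with entries of degree at most one in $X$. By the Schwartz--Zippel lemma, each rank differs from its generic value at the random $X$ with probability at most $d/M$. As $\rcr(G)\le m$, a union bound finishes the proof.
\end{proof}

\subsection{Exactness of the relaxation}

We show that the relaxation is exact under a condition on uncolored graphs.

\begin{definition}
Let $H$ be an uncolored graph. A sample $X$ is \emph{spanning} for $H$ if $\Omega_H^+(X)$ spans $\Omega_H(X)$ or, equivalently, has an interior point in $\Omega_H(X)$. We call $H$ \emph{$n$-positive} if some generic sample of size $n$ is spanning.
\end{definition}

If $X$ has rank $n$, then a PSD stress of corank $n$ is positive definite on $(\operatorname{im}X)^\perp$. It is therefore an interior point, and $X$ is spanning.

\begin{lemma}\label{lem:exact}
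If $J\ne\emptyset$ is $n$-stressed and $\bG[V_J]$ is $n$-positive, then $\mlt(G)>n$.
\end{lemma}

\begin{proof}
Choose a generic $X$ that is spanning for $\bG[V_J]$, so that $\Delta_J^+(X)=\diag\Omega_{\bG[V_J]}(X)$. For almost every positive diagonal $D$, the sample $DX$ is again generic. Since $J$ is $n$-stressed, Lemma \ref{lem:scale} shows that for almost every positive $s\in\R^{V_J}$ there is $\lambda$ without zero entries such that $\lambda*s\in\Delta_J^+(X)$. Now apply Lemma \ref{lem:ample}(1) and Theorem \ref{th:mlt}.
\end{proof}

To verify positivity we cut graphs along small separators. Gluing arguments of this kind appear in \cite{BS,Connelly}.

\begin{lemma}\label{lem:glue}
Let $H_1,H_2$ be uncolored graphs on $W_1,W_2$, and suppose that $S=W_1\cap W_2$ has at most $n$ elements.
\begin{enumerate}
\item If $S$ is a clique of both graphs and $X$ is generic, then $\Omega_{H_1\cup H_2}(X)=\Omega_{H_1}(X)\oplus\Omega_{H_2}(X)$.
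\item If $U_j\subset\R^{W_j\times n}$ has nonempty interior and is invariant under right multiplication by $\mathrm{GL}_n(\R)$ for $j=1,2$, then some generic $X$ satisfies $X_{W_1}\in U_1$ and $X_{W_2}\in U_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Write a stress as $K_1+K_2$ with $K_j\in\cL_{H_j}$. Then $K_1X=-K_2X$ vanishes outside the rows in $S$. Let $B$ be its block of rows in $S$. The matrix $X_S^tB=X^tK_1X$ is symmetric. Choose $Y$ with $X_SY=I$ and put $C=BY$. Multiplying $X_S^tB=B^tX_S$ on the left by $Y^t$ gives $B=C^tX_S$, and multiplying this on the right by $Y$ gives $C=C^t$. Hence $K_1-C$ and $K_2+C$ are stresses of $H_1$ and $H_2$. The sum is direct because the rows of $X_S$ are independent.

(2) Choose interior points $X^{(j)}\in U_j$ whose rows in $S$ are independent. After multiplying $X^{(2)}$ by an element of $\mathrm{GL}_n(\R)$, they agree on $S$. So the set of admissible $X$ has an interior point.
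\end{proof}

We use two results on global rigidity. Write a generic sample as $X=D(\mathbf 1\,|\,p)$, where $D$ is diagonal and $p$ is a generic configuration in $\R^{n-1}$. Stresses at $(\mathbf 1\,|\,p)$ are the equilibrium stress matrices of the framework $(H,p)$ \cite[Lemma 3.4]{BDGNST}. In particular, an edge has a nonzero entry in some stress at $X$ exactly when it lies in a circuit of the $(n-1)$-dimensional rigidity matroid.
\begin{itemize}
\item[(R1)] A $2$-connected graph is globally rigid in $\R^1$, as is well known. A $3$-connected graph in which every edge lies in a circuit of the $2$-dimensional rigidity matroid is globally rigid in $\R^2$ \cite[Lemma 3.1, Theorems 3.2 and 7.1]{JJ}.
\item[(R2)] If $H$ has at least $n+1$ vertices and is globally rigid in $\R^{n-1}$, then $(H,p)$ has a PSD stress of corank $n$ for all $p$ in a nonempty open set \cite[Theorem 2.10]{CGT}. By Lemma \ref{lem:scale}, $H$ is then $n$-positive.
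\end{itemize}
Global rigidity is used in \cite{BDGNST} to produce one nonzero PSD stress. A coloring may rule out any particular stress, so we need PSD stresses that span the whole stress space at a single sample. For the chordal case, compare \cite{Alfakih}.

\begin{proposition}\label{prop:positive}
Chordal graphs are $n$-positive for every $n$. All graphs are $n$-positive for $n\le3$.
\end{proposition}

\begin{proof}
Let $H$ be chordal and $X$ generic. We show by induction that $X$ is spanning. Choose a vertex $v$ whose closed neighborhood $N$ is a clique. Column $v$ of a stress $K$ is a vector $w$ supported on $N$ with $w^tX=0$. If $|N|\le n$, then $w=0$ and $K$ is a stress of $H-v$. Otherwise there is $z$ supported on $N$ with $z^tX=0$ and $z_v=1$. The matrix $wz^t+zw^t-w_vzz^t$ has column $v$ equal to $w$, and it is a linear combination of the PSD stresses $ww^t$, $zz^t$ and $(w+z)(w+z)^t$. Subtracting it from $K$ leaves a stress of $H-v$.

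Now let $H$ be arbitrary. The case $n=1$ was shown in the proof of Corollary \ref{cor:one}, so let $n\in\{2,3\}$. We use induction on the number of vertices and then on the number of edges. If $H$ has at most $n$ vertices, it has no nonzero generic stress. If all generic stresses vanish on an edge, we delete that edge. If neither applies and $H$ is $n$-connected, we conclude by (R1) and (R2).

In the remaining case, $H=H_1\cup H_2$ for induced subgraphs with fewer vertices that share a set $S$ of at most $n-1$ vertices. Suppose first that
\begin{equation}\label{eq:sum}
\Omega_H(X)=\Omega_{H_1}(X)+\Omega_{H_2}(X)\quad\text{for generic }X.
\end{equation}
By induction and Lemma \ref{lem:glue}(2), some generic $X$ is spanning for both subgraphs, and hence for $H$. By Lemma \ref{lem:glue}(1), this covers the case where $S$ is a clique.

We may thus assume that $n=3$ and $S=\{u,v\}$ is a non-edge. Put $H_j'=H_j+uv$. For generic $X$, Lemma \ref{lem:glue}(1) gives
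\[\Omega_H(X)=\{K_1+K_2\in\Omega_{H_1'}(X)\oplus\Omega_{H_2'}(X):(K_1)_{uv}+(K_2)_{uv}=0\}.\]
If the $uv$ entry vanishes identically on one summand, then \eqref{eq:sum} holds. Otherwise, by induction, each $H_j'$ has a generic sample at which its PSD cone of stresses has an interior point with nonzero $uv$ entry. Negating row $u$ of the sample reverses the sign of that entry. By Remark \ref{rem:generic} and Lemma \ref{lem:glue}(2), there is a generic $X$ with interior points $K_j\in\Omega^+_{H_j'}(X)$ such that
\[(K_1)_{uv}>0>(K_2)_{uv}.\]
After multiplying $K_2$ by a positive number, $K_1+K_2$ lies in $\Omega_H(X)$. All nearby elements of the direct sum are PSD, so $X$ is spanning for $H$.
\end{proof}

\begin{theorem}\label{th:exact}
Every vertex-colored graph $G$ satisfies
\[\min\{\mlt(G),4\}=\min\{\rcr(G),4\}.\]
Moreover, $\mlt(G)=\rcr(G)$ if $\mlt(G)\le3$, if $\rcr(G)\le4$, or if $\bG$ is planar or chordal. In these cases the MLT is computable in randomized polynomial time.
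\end{theorem}

\begin{proof}
By Lemma \ref{lem:exact} and Proposition \ref{prop:positive}, $\rcr(G)>n$ implies $\mlt(G)>n$ for $n\le3$. If $\bG$ is chordal, so are its induced subgraphs, and the implication holds for all $n$. If $\bG$ is planar, then $\rcr(G)\le\gcr(G)\le\gcr(\bG)\le4$ by \cite[proof of Corollary 3.11]{GS}. The last claim follows from Proposition \ref{prop:alg}.
\end{proof}

\subsection{Cycles, complete graphs and complete bipartite graphs}

In these three families, the MLT depends on the vertex coloring only through the number $k$ of colors.

\begin{proposition}\label{prop:cycle}
Let $G$ be a vertex-colored $m$-cycle with $m\ge3$ and $k<m$. Then $\gcr(G)=2$. We have $\mlt(G)=1$ if $k=1$ and $m$ is even, and $\mlt(G)=2$ otherwise.
\end{proposition}

\begin{proof}
Since $d>m$, we have $\gcr(G)\ge2$. At a generic sample of size two, each row of a stress of $\bG$ is a dependency among three pairwise independent vectors. If one coefficient vanishes, all three do, and this propagates around the cycle. As a transversal misses a vertex, Theorem \ref{th:gcr} gives $\gcr(G)\le2$. The rest is Corollary \ref{cor:one}(2).
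\end{proof}

For $k=m$ the cycle is uncolored and has MLT $3$ \cite{Buhl}. The case $k=1$ with $m$ even is \cite[Proposition 3.26]{HKS}, and the case $k=1$ with $m$ odd disproves \cite[Conjecture 3.27]{HKS}.

\begin{remark}
The failure on long odd cycles is hard to observe by sampling. A nonzero PSD stress with constant diagonal has $|K_{ij}|\le K_{ii}$, which forces $|x_i|\le|x_{i-1}|+|x_{i+1}|$ for all $i$. For standard Gaussian data this has probability at most $\rho^{\lfloor m/3\rfloor}$, where $\rho=\mathbb P(|x_2|\le|x_1|+|x_3|)<1$.

The conjecture does hold as soon as two edges share a color. For odd $m$ and constant diagonal $\lambda$, the equation $Kx=0$ has the unique solution $K_{ij}=-\lambda q_{ij}(x)/(2x_ix_j)$ on the edges, where $q_{ij}$ is a signed sum of $x_1^2,\dots,x_m^2$. Different edges give functions with different poles. At generic $x$, an equality between two edge entries therefore forces $K=0$.
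\end{remark}

\begin{proposition}\label{prop:complete}
Let $G$ be a complete graph on $m$ vertices with $k$ vertex colors. Then
\[\mlt(G)=\gcr(G)=m-\max\Big\{r\ge0:\tbinom{r+1}2\le m-k\Big\}.\]
\end{proposition}

\begin{proof}
Let $X$ be generic of size $n<m$, and put $r=m-n$. Let the columns of $Z\in\R^{m\times r}$ be a basis of $(\operatorname{im}X)^\perp$, and denote its rows by $z_i^t$. The stresses of $\bG$ are the matrices $ZAZ^t$ with $A\in\Sym(r)$. They are spanned by PSD ones and have diagonal $(z_i^tAz_i)_i$. By genericity, any $\binom{r+1}2$ or fewer of the matrices $z_iz_i^t$ are independent.

If $\binom{r+1}2\le m-k$, a stress with $m-k$ zero diagonal entries vanishes, and $\gcr(G)\le n$ by Theorem \ref{th:gcr}. Otherwise, for every nonempty $I$,
\[\dim\pr_I\Delta^+_{[k]}(X)=\min\Big\{|V_I|,\tbinom{r+1}2\Big\}>|V_I|-|I|,\]
because $|V_I|-|I|\le m-k$. Then $\mlt(G)>n$ by Theorem \ref{th:mlt}.
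\end{proof}

For $k=1$, the nonzero PSD stresses of a complete graph are multiples of correlation matrices. Their kernels are studied in \cite{SCPW} in connection with ellipsoid fitting.

The next formula is due to Blekherman and Sinn \cite{BS} when $k=a+b$. The description of bipartite stresses in its proof goes back to Bolker and Roth \cite{BR}, and the construction of PSD stresses to Connelly and Gortler \cite{CG}.

\begin{proposition}\label{prop:bipartite}
Let $G$ be the complete bipartite graph $K_{a,b}$, $a,b\geq1$, with $k$ vertex colors. Then
\[\mlt(G)=\rcr(G)=\min\Big\{a+1,\ b+1,\ \Big\lceil\tfrac{\sqrt{8k+1}-1}2\Big\rceil\Big\}.\]
\end{proposition}

\begin{proof}
Let $A,B$ be the two sides and let $X$ be generic of size $n$. A stress has diagonal blocks $D_A,D_B$ and an off-diagonal block $C$, with
\[D_AX_A+CX_B=0,\qquad C^tX_A+D_BX_B=0.\]
These equations imply
\begin{equation}\label{eq:balance}
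X_A^tD_AX_A=X_B^tD_BX_B.
\end{equation}
Conversely, suppose that $a,b\ge n$ and that both sides of \eqref{eq:balance} equal $M$. If $Y_A,Y_B$ are left inverses of $X_A,X_B$, then $C=Y_A^tMY_B-D_AX_AY_B-Y_A^tX_B^tD_B$ completes $D_A,D_B$ to a stress.

For a diagonal with value $\lambda_c$ on $V_c$, equation \eqref{eq:balance} reads $\sum_c\lambda_cM_c=0$. Here $M_c=\sum_{i\in V_c}\pm x_ix_i^t$, with the sign given by the side of $i$. Any $\binom{n+1}2$ or fewer of the $M_c$ are independent, as one sees by specializing to one nonzero row per class.

If $k\le\binom{n+1}2$, all stresses of $G$ therefore have zero diagonal. If $a<n$, each row in $B$ of a stress is a dependency among at most $n$ generic vectors, so these rows vanish, and then so does the stress. The case $b<n$ is symmetric. In all three cases $\rcr(G)\le n$.

Now let $a,b\ge n$ and $k>\binom{n+1}2$. The $M_c$ have a dependency without zero coefficients, so $[k]$ is $n$-stressed. By Lemma \ref{lem:exact}, it remains to show that $K_{a,b}$ is $n$-positive.

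Place the standard basis $e_1,\dots,e_n$ on $n$ vertices of $A$, and an orthonormal basis $f_1,\dots,f_n$ on $n$ vertices of $B$, where $f_1$ has no zero entry. Only scalar matrices are diagonal in both bases, so these $2n$ matrices $x_ix_i^t$ span a space of dimension $2n-1$. Since $a+b>\binom{n+1}2$, we can choose the other rows so that all the $x_ix_i^t$ span $\Sym(n)$. Give the basis rows weight $1$ and the other rows weight $\varepsilon$. Replace $e_i$ by $(I+\varepsilon R)^{1/2}e_i$, where $R$ is the sum of $x_ix_i^t$ over the other rows in $B$ minus the sum over those in $A$. For small $\varepsilon>0$, the weights solve \eqref{eq:balance} and the $x_ix_i^t$ still span $\Sym(n)$.

Consequently \eqref{eq:balance} has a solution with positive diagonal entries at every nearby sample. By Lemma \ref{lem:scale}(1), such a sample can be normalized to satisfy $X_A^tX_A=X_B^tX_B=I$. Then $D_A=I$, $D_B=I$, $C=-X_AX_B^t$ is a PSD stress of corank $n$.
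\end{proof}

\begin{example}\label{ex:sharp}
The constants in Theorem \ref{th:exact} are optimal, even with singleton classes. Glue a copy of $K_5$ onto each edge $e$ of a perfect matching of $K_{5,5}$, and then delete the five matching edges. Call the result $H$, and let $X$ be generic of size $4$.

By the preceding proof, stresses of $K_{5,5}$ have zero diagonal. They are thus the multiples of one indefinite matrix $K_0$, with block $C=\alpha\beta^t$, where $\alpha,\beta$ are the row dependencies of $X_A,X_B$. The stresses of each $K_5$ are the multiples of a matrix $z_ez_e^t$. None of $\alpha,\beta,z_e$ has a zero among its five entries. By Lemma \ref{lem:glue}(1), $\Omega_H(X)$ is spanned by a matrix $K=K_0+\sum_e\gamma_ez_ez_e^t$ with all $\gamma_e\ne0$. Its diagonal has no zeros, so $\rcr(H)\ge5$. Every vector on the vertices of $K_{5,5}$ extends to one orthogonal to all $z_e$, so $K$ is indefinite. Hence $\mlt(H)\le4$, with equality by Theorem \ref{th:exact}. None of the pieces has a nonzero generic stress for $n=5$, so $\rcr(H)=5$.
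\end{example}

\section{Topological approaches to ML thresholds}

Persistent homology is used in \cite{HKS} to probe the cone of sufficient statistics. We consider its preimage $\cE_n(G)$ in the space of samples. The cone is convex, but its preimage can have rich topology, and a deformation of it yields the weak MLT.

\subsection{The homotopy type of the existence region}

\begin{definition}
A \emph{certificate} for a sample $X$ is a vector $v\in\R^m$ such that
\begin{itemize}
\item[(C1)] $\sum_{i\in V_c}v_i>0$ for every color $c$;
\item[(C2)] $\langle v,\diag K\rangle<0$ for every nonzero $K\in\Omega^+_{\bG}(X)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:cert}
A sample lies in $\cE_n(G)$ if and only if it has a certificate. Certificates can be chosen continuously on $\cE_n(G)$.
\end{lemma}

\begin{proof}
By (C1), a nonzero PSD stress $K$ of $G$ would satisfy $\langle v,\diag K\rangle>0$, contradicting (C2). Conversely, let $X\in\cE_n(G)$. The compact convex set
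\[P=\{\diag K:K\in\Omega^+_{\bG}(X),\ \operatorname{tr}K=1\}\]
is disjoint from the subspace $\Lambda_{\mathbf 1}$ of vectors that are constant on each class. By strict separation, some $u\perp\Lambda_{\mathbf 1}$ is negative on $P$; if $P$ is empty, take $u=0$. Then $u+\varepsilon\mathbf 1$ is a certificate for small $\varepsilon>0$.

For fixed $v$, condition (C2) is open in $X$, because the PSD matrices of trace one form a compact set. For fixed $X$, the certificates form a convex set. A partition of unity now gives a continuous choice.
\end{proof}

Let $\cF_n(G)$ be the set of samples $X$ whose set $W$ of nonzero rows meets every color class and satisfies $X_W\in\cE_n(\bG[W])$.

\begin{theorem}\label{th:homotopy}
For every vertex-colored graph $G$ and every $n$, we have $\cF_n(G)\subset\cE_n(G)$, and the inclusion is a homotopy equivalence.
\end{theorem}

\begin{proof}
Let $X\in\cF_n(G)$ and $K\in\Omega_G^+(X)$. The principal submatrix of $K$ on $W$ is a PSD stress of $\bG[W]$, so it vanishes. Since $W$ meets every class, $K$ has zero diagonal, and $K=0$. This proves the inclusion.

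Choose a continuous certificate $v=v(X)$, and define on $\cE_n(G)$
\[h_\tau(X)=D_\tau X,\qquad(D_\tau)_{ii}=1-\tau+\tau\max\{v_i,0\},\qquad0\le\tau\le1.\]
Then $h_0$ is the identity. For $\tau<1$, the vector $D_\tau^2v$ is a certificate for $D_\tau X$. Indeed, (C2) follows from Lemma \ref{lem:scale}(1), and (C1) follows from the entrywise inequality $D_\tau^2v\ge(1-\tau)^2v$. Thus $h_\tau$ preserves $\cE_n(G)$. It also preserves $\cF_n(G)$, again by Lemma \ref{lem:scale}(1).

For $\tau=1$, let $W=\{i:v_i>0\}$. By (C1), $W$ meets every class. By (C2), $\bG[W]$ has no nonzero PSD stress at $X_W$. In particular $X_W$ has no zero row, since a zero row $i$ gives the stress $e_ie_i^t$. The map $h_1$ rescales the rows in $W$ by positive numbers and sets the others to zero, so $h_1(X)\in\cF_n(G)$. Hence $h_1$ is a homotopy inverse of the inclusion.
\end{proof}

\begin{corollary}\label{cor:ind}
The region $\cE_1(G)$ is homotopy equivalent to the set of vectors whose support is an independent set meeting every color class. If $k=1$, then $\cE_1(G)\cap\R^m_{\ge0}$ is homotopy equivalent to the simplicial complex of independent sets of $\bG$.
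\end{corollary}

\begin{proof}
For an uncolored graph and a single observation without zero entries, the MLE exists exactly when there are no edges. This identifies $\cF_1(G)$. The homotopy $h_\tau$ preserves the nonnegative orthant. For $k=1$, normalizing the coordinate sum deformation retracts $\cF_1(G)\cap\R^m_{\ge0}$ onto the independence complex.
\end{proof}

By Lemma \ref{lem:scale}, $\cE_1(G)$ is invariant under sign changes of the coordinates, so its nonnegative part is its quotient by these changes. The barycentric subdivision of any finite simplicial complex is an independence complex. Every nonempty finite complex therefore occurs, up to homotopy, as such a quotient.

\begin{example}
For the $4$-cycle with equally colored vertices, $\cE_1(G)$ is homotopy equivalent to two disjoint circles, one for each pair of opposite vertices. For the $5$-cycle, it is homotopy equivalent to a connected graph on the ten vertices $\pm e_i$, with four edges for each of the five non-adjacent pairs. This is a wedge of $11$ circles.
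\end{example}

\subsection{The weak MLT and independent transversals}

\begin{theorem}\label{th:wmlt}
Every vertex-colored graph $G$ satisfies
\[\wmlt(G)=\min\{\wmlt(\bG[T]):T\text{ is a transversal}\}.\]
In particular, $\wmlt(G)=1$ if and only if some transversal is an independent set.
\end{theorem}

\begin{proof}
If $\cE_n(G)\ne\emptyset$, Theorem \ref{th:homotopy} gives $X\in\cF_n(G)$. Its set $W$ of nonzero rows contains a transversal $T$. Stresses of $\bG[T]$ are stresses of $\bG[W]$, so $X_T\in\cE_n(\bG[T])$. Conversely, a sample in $\cE_n(\bG[T])$ has no zero row, and padding it with zero rows gives an element of $\cF_n(G)$.
\end{proof}

For $k=1$ this recovers the fact that $\wmlt(G)=1$ \cite[Proposition 3.25]{HKS}. It also shows that one observation never suffices for the $4$-cycles $G_{14}$ and $G_{17}$ of \cite{Uhler}, which have no independent transversal. In \cite{HKS} this is derived from sums-of-squares certificates.

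\begin{corollary}
Suppose that $\bG$ has maximum degree $q\ge1$ and that every color class has at least $\ell$ vertices. Then $\wmlt(G)\le\lceil2q/\ell\rceil$. In particular, classes of size $2q$ guarantee $\wmlt(G)=1$, whereas for every $q$ classes of size $2q-1$ do not.
\end{corollary}

\begin{proof}
Haxell's theorem \cite{Haxell} states that a graph of maximum degree $q$, partitioned into classes of size at least $2q$, has an independent transversal. Apply it to $n=\lceil2q/\ell\rceil$ disjoint copies of $G$, merging the classes of equal color. We obtain independent sets $T_1,\dots,T_n$ of $\bG$ whose union is a transversal. Let $X$ have columns $\mathbf 1_{T_1},\dots,\mathbf 1_{T_n}$. For $i\in T_j$ we have $(KX)_{ij}=K_{ii}$, so every stress of $G$ has zero diagonal, and $X\in\cE_n(G)$.

Szab\'o and Tardos \cite{ST} construct graphs of maximum degree $q$ with classes of size $2q-1$ and no independent transversal. By Theorem \ref{th:wmlt}, their weak MLT exceeds $1$.
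\end{proof}

\section{Discussion}

All three thresholds of a vertex-colored graph are determined by the stresses of the uncolored graph, through transversal conditions. The characterizations hold for every sample size, but the algorithm has a limited range. For arbitrary vertex-colored graphs it decides whether $\mlt(G)\le n$ when $n\le3$, and in general it gives only an upper bound (Example \ref{ex:sharp}).

The restriction to vertex colors is essential. On the path $1$--$2$--$3$ with three vertex colors and one edge color, the observation $(1,1,-1)$ forces $K_{22}=0$, and hence $K=0$ for every PSD stress. The weak MLT is $1$, although there is no independent transversal.

The relaxation also ceases to be exact. Take an edge $1$--$2$ and a path $3$--$4$--$5$--$6$, and use colors to equate the principal blocks on $\{1,2\}$ and $\{4,5\}$. At a generic observation $x$, the stresses are the multiples of one matrix $K$, which has no zero diagonal entry and has $K_{34}\neq0$. The vector $y=x_1e_4+x_2e_5$ satisfies $y^tKy=0$ and $Ky\ne0$. So $K$ is indefinite and the MLT is $1$.

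\begin{itemize}
\item \textbf{Direction for future work 1.} Find further classes of graphs that are closed under induced subgraphs and $n$-positive for all $n$. By Lemma \ref{lem:exact}, Algorithm \ref{alg:peel} is exact for all their vertex colorings.
\item \textbf{Direction for future work 2.} Give a combinatorial description of $2$-stressed sets of colors, extending Corollary \ref{cor:one} to two observations.
\item \textbf{Direction for future work 3.} Use the homotopy types in Corollary \ref{cor:ind} as exact benchmarks for sampling and persistent homology methods on larger graphs.
\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem{Alfakih} A.~Y. Alfakih. On stress matrices of chordal bar frameworks in general position. arXiv:1205.3990, 2012.
\bibitem{Bernstein} D.~I. Bernstein. Rigidity theory in statistical inference. arXiv:2601.10864, 2026.
\bibitem{BDGNST} D.~I. Bernstein, S.~Dewar, S.~J. Gortler, A.~Nixon, M.~Sitharam, and L.~Theran. Maximum likelihood thresholds via graph rigidity. \emph{Ann. Appl. Probab.} 34, 2024. Numbering as in arXiv:2108.02185.
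\bibitem{BGT} D.~I. Bernstein, S.~J. Gortler, and L.~Theran. Maximum likelihood thresholds of generic linear concentration models. arXiv:2305.06280, 2023.
\bibitem{BS} G.~Blekherman and R.~Sinn. Maximum likelihood threshold and generic completion rank of graphs. \emph{Discrete Comput. Geom.} 61, 2019.
\bibitem{BR} E.~D. Bolker and B.~Roth. When is a bipartite graph a rigid framework? \emph{Pacific J. Math.} 90, 1980.
\bibitem{Buhl} S.~L. Buhl. On the existence of maximum likelihood estimators for graphical Gaussian models. \emph{Scand. J. Statist.} 20, 1993.
\bibitem{Connelly} R.~Connelly. Combining globally rigid frameworks. \emph{Proc. Steklov Inst. Math.} 275, 2011.
\bibitem{CG} R.~Connelly and S.~J. Gortler. Universal rigidity of complete bipartite graphs. \emph{Discrete Comput. Geom.} 57, 2017.
\bibitem{CGT} R.~Connelly, S.~J. Gortler, and L.~Theran. Generically globally rigid graphs have generic universally rigid frameworks. \emph{Combinatorica} 40, 2020. Numbering as in arXiv:1604.07475.
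\bibitem{GS} E.~Gross and S.~Sullivant. The maximum likelihood threshold of a graph. \emph{Bernoulli} 24, 2018. Numbering as in arXiv:1404.6989.
\bibitem{Haxell} P.~E. Haxell. A note on vertex list colouring. \emph{Combin. Probab. Comput.} 10, 2001.
\bibitem{HL} S.~H{\o}jsgaard and S.~L. Lauritzen. Graphical Gaussian models with edge and vertex symmetries. \emph{J. R. Stat. Soc. Ser. B} 70, 2008.
\bibitem{HKS} R.~Homs, O.~Kuznetsova, and B.~J. Stolz. A computational approach to maximum likelihood thresholds for colored Gaussian graphical models. arXiv:2609.02382, 2026.
\bibitem{JJ} B.~Jackson and T.~Jord\'an. Connected rigidity matroids and unique realizations of graphs. \emph{J. Combin. Theory Ser. B} 94, 2005.
\bibitem{Lovasz} L.~Lov\'asz. Flats in matroids and geometric graphs. In \emph{Combinatorial Surveys}, Academic Press, 1977.
\bibitem{PP} F.~Permenter and P.~A. Parrilo. Partial facial reduction: simplified, equivalent SDPs via approximations of the PSD cone. \emph{Math. Program.} 171, 2018.
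\bibitem{Rado} R.~Rado. A theorem on independence relations. \emph{Quart. J. Math.} 13, 1942.
\bibitem{SCPW} J.~Saunderson, V.~Chandrasekaran, P.~A. Parrilo, and A.~S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. \emph{SIAM J. Matrix Anal. Appl.} 33, 2012.
\bibitem{ST} T.~Szab\'o and G.~Tardos. Extremal problems for transversals in graphs with bounded degree. \emph{Combinatorica} 26, 2006.
\bibitem{Uhler} C.~Uhler. Geometry of maximum likelihood estimation in Gaussian graphical models. \emph{Ann. Statist.} 40, 2012.
\end{thebibliography}

\end{document}
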